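# All-Against-One Linear-Quadratic Differential Games with a Nearly Indifferent Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an All-Against-One (AAO) linear-quadratic differential game, a group of players regulates the state while one opponent pushes it away from the origin. We ask whether the group can be neglected when its state weights are multiplied by a small number $\varepsilon$. Beyond the first conjugate point of the opponent's own optimal control problem, it cannot. We assume that this point is simple and regular, and that some member of the group both acts on the escaping mode and is hurt by it. For any state dimension and any number of players, we prove that the closed-loop Nash solution passes through the conjugate point for small $\varepsilon$ and has a nontrivial limit beyond it. This holds up to the next escape time of the limit equations, and for every horizon in scalar time-invariant games. Only the members that maximize an explicit index remain active in the limit, and they bring the state to a hyperplane exactly at the conjugate time. If there is one such member, the state rebounds with an explicit coefficient of restitution, which equals one when the group plays as a team. If $m\ge2$ members tie, the final state diverges like $\varepsilon^{-(m-1)/(2m-1)}$ for almost every initial state, and we compute the constant. Two pursuit-evasion games illustrate the results.

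## I. Introduction

When a system with many decision makers is modeled, those who have almost nothing at stake are usually left out. They are expected to spend almost no effort and so to have almost no influence. This paper examines that expectation when one decision maker is trying to destabilize the system.

The setting is the All-Against-One (AAO) Linear Quadratic Differential (LQD) game of Talebi, Simaan and Qu [1], with dynamics

$$\dot x=Ax+\sum_{i=1}^M B_iu_i,\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1}$$

and costs

$$J_i=\frac{\varepsilon_i}{2}x^\top(t_f)S_{if}x(t_f)+\frac12\int_{t_0}^{t_f}\big[\varepsilon_i x^\top Q_ix+u_i^\top R_iu_i\big]dt. \tag{2}$$

Player 1 is the opponent, with $S_{1f}\le0$, $Q_1\le0$ and $\varepsilon_1=1$. The members of the group $\mathcal G=\{2,\dots,M\}$ have $S_{jf}\ge0$, $Q_j\ge0$ and $\varepsilon_j=\varepsilon$. All $R_i$ are positive definite, and the coefficients are continuously differentiable on $(-\infty,t_f]$. Multiplying a player's state weights by $\varepsilon$ is equivalent to dividing its control weight by $\varepsilon$. The limit $\varepsilon\to0$ is thus suggested by the example in [1], where each pursuer's control weight is 150 times that of the evader.

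If the group is left out, the opponent faces an optimal control problem that we call the *solo problem*. Its Riccati solution may escape at a conjugate time $t_*$. For $t_0>t_*$, the group is indeed negligible. For $t_0<t_*$, at a conjugate point of the kind considered here, the solo cost is unbounded below. It is then unclear whether the game with small $\varepsilon$ has a solution, or what that solution looks like.

Earlier work does not answer this question. The coupled Riccati equations for closed-loop Nash strategies are due to Starr and Ho [2]. Sufficient conditions for their solvability appear in [3]–[5], and recent results cover many-player games under structural or monotonicity assumptions [6], [7]. The scalar two-player equations are studied by phase-plane methods in [8]. The explicit existence criterion of [1] requires diagonal data and a group that dominates the opponent, which excludes small $\varepsilon$.

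In zero-sum games [9], the Riccati equation reduces to a linear Hamiltonian system, so a weak second player only displaces a simple regular conjugate point. Bernhard [10] showed that a saddle point can survive the special conjugate points that he calls even. Singular perturbation results such as [11] concern cheap controls and fast state variables. Here the small parameter enters the equations regularly, and an interior layer is created by the conjugate point itself.

Under two nondegeneracy assumptions, we show that the Nash solution crosses this layer, and we identify its limit until the limit equations themselves escape. Each member has an index $\kappa_j$, the product of its control authority over the escaping mode and the cost that this mode inflicts on it. Only the members with the largest index $\kappa$ stay active. We call them volunteers, by analogy with the asymmetric volunteer's dilemma [12]. Although their stakes vanish, their feedback gains do not, and they steer the state to a hyperplane at time $t_*$. With a single volunteer, the state rebounds with coefficient of restitution

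$$\prod_{j:\ \kappa_j<\kappa}\big(1-\kappa_j/\kappa\big)^{-1}.$$

Thus the inactive members still affect the outcome, and only by strengthening the rebound. With several volunteers, the rebound is unbounded.

The proof reduces the matrix equations in the layer to a scalar game with controlled errors. An alignment of all players' values along one critical mode also appears in [13], for policy iteration near the stability boundary. We use three standard tools: the substitution $S=PX^{-1}$ [5], bordered matrices [14], and a uniqueness argument for Fuchsian equations [15].

Section II proves existence, convergence and the rebound law. Section III compares independent play with team play. Section IV gives examples, and Section V concludes.

### A. Notation

We use the backward time $s=t_f-t$, and keep the same symbol for a function of $t$ and of $s$. A prime denotes $d/ds$. We put $s_*=t_f-t_*$ and $\delta=s-s_*=t_*-t$. The symbol $\|\cdot\|$ is the Euclidean or induced norm. Positive constants $C,c$, and those implied by $O(\cdot)$, are independent of $\varepsilon$ and may change from line to line. We write $F\asymp G$ for $cG\le F\le CG$, and $F\sim G$ for $F/G\to1$.

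## II. Closed-Loop Nash Strategies Beyond the Conjugate Point

Let $H_i=B_iR_i^{-1}B_i^\top$ and $\overline A=A-\sum_iH_iS_i$. The equations of [2] read

$$S_i'=S_i\overline A+\overline A^\top S_i+\varepsilon_iQ_i+S_iH_iS_i,\qquad S_i|_{s=0}=\varepsilon_iS_{if}. \tag{3}$$

If the solution exists on $[t_0,t_f]$, completion of squares shows that $u_i=-R_i^{-1}B_i^\top S_ix$ is a closed-loop Nash equilibrium. This is the equilibrium studied throughout.

As in [1, Theorem 1], $S_1\le0$ and $S_j\ge0$ for $j\in\mathcal G$. Indeed, (3) is a Lyapunov equation for $S_i$ with system matrix $\overline A+\frac12H_iS_i$ and forcing $\varepsilon_iQ_i$.

Define $X'=-\overline AX$ with $X(0)=I$, so that $x(s)=X(s)x_f$, where $x_f$ is the final state. The matrix $X$ is invertible as long as the solution of (3) exists. With $P_i=S_iX$ and $V_i=X^\top S_iX$,

$$\begin{aligned}
X'&=-AX+\sum_iH_iP_i,\\
P_1'&=A^\top P_1+Q_1X-\sum_{j\in\mathcal G}S_jH_jP_1,\\
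V_i'&=\varepsilon_iX^\top Q_iX+P_i^\top H_iP_i .
\end{aligned} \tag{4}$$

### A. The Conjugate Point and the Volunteers

The solo problem has Riccati solution $S^\circ=P^\circ(X^\circ)^{-1}$, where

$$(X^\circ)'=-AX^\circ+H_1P^\circ,\qquad (P^\circ)'=A^\top P^\circ+Q_1X^\circ, \tag{5}$$

with $X^\circ(0)=I$ and $P^\circ(0)=S_{1f}$. The matrix $(X^\circ)^\top P^\circ$ is symmetric.

**Assumption 1** (simple regular conjugate point). The function $\det X^\circ$ has a first zero $s_*>0$. With $X_*=X^\circ(s_*)$ and $P_*=P^\circ(s_*)$, the kernel of $X_*$ is spanned by one vector $\varphi$, and $w=-P_*\varphi$ satisfies $B_1^\top(t_*)w\ne0$.

Put $h_i^*=w^\top H_i(t_*)w$, and scale $\varphi$ so that $h_1^*=1$. Symmetry gives $X_*^\top w=0$, so the range of $X_*$ is the hyperplane

$$\Pi=\{x:\ w^\top x=0\}.$$

We call the functions $X^\circ y$ on $[t_*,t_f]$, with $y\in\mathbb R^n$, *solo trajectories*. The solo cost on this interval is convex, being a limit of convex costs on shorter intervals. Hence these are the opponent's optimal trajectories. Twice their cost is the quadratic form on $\Pi$ given by

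$$\Gamma(X_*y)=y^\top X_*^\top P_*y .$$

Solo trajectories with the same initial point differ by multiples of the *escaping mode* $\xi=X^\circ\varphi$. This mode satisfies $\xi(t_*)=0$ and $w^\top\dot\xi(t_*)=1$.

For $j\in\mathcal G$, define

$$\langle x,y\rangle_j=x^\top(t_f)S_{jf}y(t_f)+\int_{t_*}^{t_f}x^\top Q_jy\,dt,\qquad \kappa_j=h_j^*\langle\xi,\xi\rangle_j . \tag{6}$$

**Assumption 2.** The number $\kappa=\max_{j\in\mathcal G}\kappa_j$ is positive.

Both assumptions are in force from now on. The *volunteers* form the set $\mathcal V=\{j\in\mathcal G:\kappa_j=\kappa\}$, and the *bystanders* form $\mathcal B=\mathcal G\setminus\mathcal V$. We fix one volunteer $l$ and put

$$m=|\mathcal V|,\qquad \gamma=\frac1{2m-1},\qquad \mu=\prod_{j\in\mathcal B}\Big(1-\frac{\kappa_j}{\kappa}\Big)^{-1},\qquad L=\big(\mu\,\gamma^m\kappa^{1-m}\big)^{\gamma}. \tag{7}$$

To isolate the singular part of $X^{-1}$, fix vectors $p,q$ with $p^\top\varphi=w^\top q=1$. For $X$ near $X_*$, the following inverse exists and defines smooth functions $N,f,g,\rho$ of $X$:

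$$\begin{pmatrix}X&q\\p^\top&0\end{pmatrix}^{-1}=\begin{pmatrix}N&f\\g^\top&-\rho\end{pmatrix}.$$

At $X_*$ we have $f=\varphi$, $g=w$ and $\rho=0$. Multiplying out and differentiating gives

$$\begin{gathered}
Xf=\rho q,\qquad g^\top X=\rho p^\top,\qquad p^\top f=g^\top q=1,\qquad XN+qg^\top=I,\\
X^{-1}=N+fg^\top/\rho\quad(\rho\neq0),\qquad \rho'=g^\top X'f .
\end{gathered} \tag{8}$$

Along $X^\circ$ we have $\rho'(s_*)=-1$. Therefore $\|(X^\circ)^{-1}\|\le C/|\delta|$ on $[0,s_*)$.

The first lemma shows that the group is negligible until very close to the conjugate point. Let

$$d=\varepsilon^{2/5},\qquad s_1=s_*-d,\qquad W_j(s)=S_{jf}+\int_0^s(X^\circ)^\top Q_jX^\circ .$$

**Lemma 1.** *For small $\varepsilon$, the solution of (3) exists on $[0,s_1]$. On this interval, the tuple*

$$\Delta=\big(X-X^\circ,\ P_1-P^\circ,\ (V_j/\varepsilon-W_j)_{j\in\mathcal G}\big)$$

*is $O(\varepsilon^{3/5})$, and $X'=O(1)$.*

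*Proof.* Suppose that $s\le s_1$ and $\|\Delta\|\le\varepsilon^{1/2}$. Since $\varepsilon^{1/2}=o(d)$, a Neumann series gives $\|X^{-1}\|\le C/|\delta|$. Hence $P_j=O(\varepsilon/|\delta|)$ and $S_j=O(\varepsilon/\delta^2)$ for $j\in\mathcal G$, while $S_1=O(1/|\delta|)$. By (4) and (5), $X'=O(1)$ and

$$\|\Delta'\|\le C\|\Delta\|+C\varepsilon/\delta^2,\qquad \Delta(0)=0 .$$

Gronwall's inequality gives $\|\Delta\|\le C\varepsilon/d=C\varepsilon^{3/5}$. This improves the assumed bound, so the solution and the estimates extend to $s_1$. ∎

### B. Passage Through the Layer

For $i=1,\dots,M$, define the scalars

$$\sigma_i=q^\top S_iq,\qquad h_i=g^\top H_ig,\qquad k_i=h_i\sigma_i .$$

The number $k_i$ is the gain of player $i$ in the critical direction. We also use

$$\begin{gathered}
b=-k_1\ge0,\qquad k=k_l,\qquad K=\sum_{j\in\mathcal G}k_j,\qquad \nu=b+k,\qquad v=\rho^2k,\\
\tau=1/\nu,\qquad \theta=k/\nu,\qquad \zeta=\theta\tau,\\
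U_j=V_j/v,\qquad z_j=U_jf,\qquad r_j=k_j/k\qquad(j\in\mathcal G).
\end{gathered}$$

Here $\tau$ is the local time scale, and $\theta$ measures the volunteer's gain against the opponent's. By (8), $f^\top V_jf=\rho^2\sigma_j$. Thus $v=h_lf^\top V_lf$, $\sigma_j=kf^\top z_j$ and $r_j=h_jf^\top z_j$.

At $s=s_1$, Lemma 1 gives $\rho\sim d$, $\rho\sigma_1=q^\top P_1f\to-1$ and $\rho^2k_j=\varepsilon(\kappa_j+O(d))$. Hence $P_1$ and $U_j$ are bounded at $s_1$, and there

$$\rho\nu\to1,\qquad \tau\sim d,\qquad v\sim\zeta\sim\kappa\varepsilon,\qquad \theta\sim\frac{\kappa\varepsilon}{d},\qquad r_j=\frac{\kappa_j}{\kappa}+O(d). \tag{9}$$

Fix a compact neighborhood $\mathcal U$ of $(s_*,X_*)$ on which the bordered inverse exists and on which $h_1$ and $h_j$, $j\in\mathcal V$, are positive. Fix $c_0\in(0,\frac12)$ with $\kappa_j/\kappa\le1-2c_0$ for all $j\in\mathcal B$. For a constant $\Lambda$ to be chosen, consider the bounds

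$$\begin{gathered}
(s,X)\in\mathcal U,\qquad v\ge\kappa\varepsilon/2,\qquad \nu\ge1,\qquad \rho\nu\le2,\\
\|P_1\|\le\Lambda,\qquad \|U_j\|\le\Lambda\quad(j\in\mathcal G),\\
r_j\le1-c_0\quad(j\in\mathcal B),\qquad |1-r_j|\le\tfrac12\quad(j\in\mathcal V).
\end{gathered} \tag{10}$$

The next lemma reduces the equations under these bounds. The one after it shows that the bounds persist.

**Lemma 2.** *Suppose that the solution exists and satisfies (10) on $[s_1,\bar s]$. Then, with constants that may depend on $\Lambda$ but not on $\bar s$, the quantities $P_i,X',f',g',N',h_i'$ are $O(1)$, and*

$$S_i=\sigma_igg^\top+O(1)=O(\nu),\qquad P_j=\rho k\,gz_j^\top+O(v)\quad(j\in\mathcal G). \tag{11}$$

*For $j\in\mathcal G$,*

$$\begin{aligned}
U_j'&=k\,(h_jz_jz_j^\top-U_j)+O(1),\\
z_j'&=-k(1-r_j)z_j+O(1),\\
r_j'&=-k(1-r_j)r_j+O(1).
\end{aligned} \tag{12}$$

*Moreover,*

$$\begin{gathered}
(\log v)'=k+O(1),\qquad (\log\rho\nu)'=k-K+O(1),\\
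(\log\theta)'=b+O(1),\qquad (\log\zeta)'=2K-k+O(1),\\
\tau'=2\theta\sum_{j\in\mathcal G}r_j-1+O(\tau).
\end{gathered} \tag{13}$$

*Proof.* Since $X$ is invertible and $f\neq0$, $\rho$ does not vanish. Thus $0<\rho\le2$, $\rho k\le2$ and $v\le4\tau\le4$.

The identity $P_j=X^{-\top}V_j$ and (8) give the second part of (11). All $P_i$ are therefore bounded. By (4), so is $X'$, and hence so are the derivatives of $f,g,N,h_i$.

By (8), $S_i=P_iN+S_iqg^\top$. Transposing and applying the result to $q$ gives $S_iq=N^\top P_i^\top q+\sigma_ig$. These two identities prove the first part of (11), because $\sigma_1=O(b)$ and $\sigma_j=O(k)$ for $j\in\mathcal G$.

Since $\varepsilon=O(v)$, equations (4) and (11) yield

$$V_j'=vk\,h_jz_jz_j^\top+O(v).$$

Differentiating $v=h_lf^\top V_lf$ and using $r_l=1$, we get $(\log v)'=k+O(1)$. This gives the equation for $U_j$. The other two equations in (12) follow from $z_j=U_jf$ and $r_j=h_jf^\top z_j$.

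By (11), $\overline Aq=O(\nu)$ and $g^\top\overline Aq=b-K+O(1)$. Since $\rho'=-\rho\,g^\top\overline Aq$ and $k=v/\rho^2$,

$$(\log\rho)'=K-b+O(1),\qquad (\log k)'=2b-2K+k+O(1).$$

Evaluating (3) for $i=1$ on the vector $q$ gives $\sigma_1'=\sigma_1(b-2K)+O(\nu)$. Hence $b'=b(b-2K)+O(\nu)$. Adding the equation for $k'$ gives $(\log\nu)'=\nu-2K+O(1)$. The remaining formulas in (13) follow from these three logarithmic derivatives. ∎

**Lemma 3.** *There are $\Lambda,\eta>0$ such that, for small $\varepsilon$, the solution exists and satisfies (10) on $[s_1,s_*+\eta]$, with $\tau\ge c\varepsilon$. There is a time $s_2=s_*+O(d)$ such that $\tau(s_2)\asymp\varepsilon$ and*

$$\theta\ge\tfrac34,\qquad \tfrac13\le\tau'\le C\qquad\text{on }[s_2,s_*+\eta]. \tag{14}$$

*Throughout $[s_1,s_*+\eta]$,*

$$|1-r_j|\le C(\varepsilon^{1/40}+\tau)\qquad(j\in\mathcal V). \tag{15}$$

*Proof.* We choose $\Lambda$ first, then $\eta$ small, and then $\varepsilon$ small with $d\le\eta$. For large $\Lambda$, (10) holds strictly at $s_1$. Suppose that it holds on $[s_1,\bar s]$, where $\bar s\le s_*+\eta$. We show that it holds strictly there.

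*Step 1: direct bounds.* By (9), Lemma 2 and $K\ge k$,

$$\|X-X_*\|\le C\eta,\qquad \tau\le C\eta,\qquad v\ge v(s_1)e^{-C\eta},\qquad \rho\nu\le(\rho\nu)(s_1)e^{C\eta}.$$

For a bystander, $0\le r_j\le1$, so $r_j\le r_j(s_1)+C\eta$. The corresponding bounds in (10) are therefore strict. Also $\tau\ge\zeta\ge c\varepsilon$ by (13). Hence $S_i=O(1/\varepsilon)$, and the solution cannot escape while (10) holds.

*Step 2: the matrix bounds.* We use the following consequence of variation of constants. If $y'=a(F-y)+G$ with a scalar function $a\ge0$, then

$$\|y\|\le\max\{\|y(s_1)\|,\sup\|F\|\}+\int\|G\|. \tag{16}$$

In this step, $C_0$ denotes constants independent of $\Lambda$. We take $\eta$ so small that the integrals of the $O(1)$ terms are at most one.

For a bystander, (12) and (16) give $\|z_j\|\le C_0$. For a volunteer, $(z_j/r_j)'=O(1)$ gives the same bound. Applying (16) to $U_j$ now gives $\|U_j\|\le C_0$.

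Write $P_1=g\pi^\top+Z$, where $\pi=P_1^\top q$ and $Z=(I-gq^\top)P_1$. By (4) and (11),

$$P_1'=-\sum_{j\in\mathcal G}\sigma_jgg^\top H_jP_1+O(1).$$

Since $(I-gq^\top)g=0$, we have $Z'=O(1)$, so $\|Z\|\le C_0$. Further,

$$\pi'=-K\pi-k\sum_{j\in\mathcal G}(f^\top z_j)Z^\top H_jg+O(1).$$

As $k\le K$, (16) gives $\|\pi\|\le C_0$, and thus $\|P_1\|\le C_0$. We fix $\Lambda$ larger than these constants.

*Step 3: duration of the transition.* Let $s_2$ be the first time at which $\theta=\frac34$, or $\bar s$ if there is none. By (13),

$$\theta'=k(1-\theta)+O(\theta). \tag{17}$$

On $[s_1,s_2]$ this gives $\int k\le C$. Since $2K-k\le Ck$, it follows from (13) that $\zeta\asymp\varepsilon$ there. On the same interval $b\ge\nu/4$, and $\nu\ge1/(C\eta)$ is large. Hence

$$(1/\theta)'=-\frac{b+O(1)}{\theta}\le-\frac1{8\zeta}\le-\frac c\varepsilon .$$

Since $1/\theta(s_1)=O(d/\varepsilon)$, we obtain $s_2-s_1\le Cd$.

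Suppose that $s_2<\bar s$. Then $\tau(s_2)=\frac43\zeta(s_2)\asymp\varepsilon$. By (17), $\theta'>0$ whenever $\theta=\frac34$, so $\theta\ge\frac34$ on $[s_2,\bar s]$. The last formula in (13) gives $\frac13\le\tau'\le C$ there. In particular, $\zeta\asymp\tau$ on that interval.

*Step 4: ties persist.* Let $j\in\mathcal V\setminus\{l\}$. By (12),

$$(1-r_j)'=k_j(1-r_j)+O(1).$$

Since $k_j\le\frac32k$, we have $2K-k\ge k+2k_j\ge\frac83k_j$. Thus $k_j\le\frac38(\log\zeta)'+C$. Variation of constants and (9) give

$$|1-r_j(s)|\le C\zeta(s)^{3/8}\Big(d\,\varepsilon^{-3/8}+\int_{s_1}^s\zeta^{-3/8}\Big).$$

By Step 3, the part of the integral before $s_2$ is $O(d\varepsilon^{-3/8})=O(\varepsilon^{1/40})$. The part after $s_2$ is $O(\tau(s)^{5/8})$. Since $\zeta\le\tau\le1$, this proves (15), and the last bound in (10) is strict.

By continuation, $\bar s$ can be taken equal to $s_*+\eta$. Step 3 then shows that $s_2<s_*+\eta$ for small $\varepsilon$. ∎

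### C. Existence and Convergence of AAO Solutions

Put $\beta_i=\gamma/h_i^*$ for $i\in\mathcal V$, and $\beta_i=0$ for all other players, including player 1. The *limit problem* consists of the differential equations in (3) with $\varepsilon=0$, for symmetric matrices on $s>s_*$, together with the following conditions as $\delta\downarrow0$:

$$\begin{gathered}
S_i=\frac{\beta_i}{\delta}ww^\top+O(1)\qquad(i=1,\dots,M),\\
x^\top S_1x\to\Gamma(x),\qquad x^\top S_jx\to0\qquad(x\in\Pi,\ j\in\mathcal G).
\end{gathered} \tag{18}$$

Two more lemmas are needed. The first shows that (18) emerges at the exit of the layer, and the second that it determines the solution. We write $F=\overline O(\delta^a)$ if

$$\limsup_{\varepsilon\to0}\|F\|\le C\delta^a\qquad\text{for every fixed }\delta\in(0,\eta],$$

with $C$ independent of $\delta$. We decrease $\eta$ when necessary.

**Lemma 4.** *For all $i$, all $j\in\mathcal G$ and each $x\in\Pi$,*

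$$S_i=\frac{\beta_i}{\delta}ww^\top+\overline O(1),\qquad x^\top S_1x=\Gamma(x)+\overline O(\delta),\qquad x^\top S_jx=\overline O(\delta). \tag{19}$$

*In addition, $\delta k=\gamma+\overline O(\delta)$ and*

$$\varepsilon^{(m-1)\gamma}\,\delta^{m\gamma}/\rho=L+\overline O(\delta). \tag{20}$$

*Proof.* For $s\ge s_2$, (14) gives $\tau\asymp\varepsilon+s-s_2$ and $k\ge c\tau'/\tau$. Hence

$$\exp\Big(-c_0\int_{s_2}^sk\Big)\le C(\varepsilon/\tau)^c .$$

Let $\omega=\tau+(\varepsilon/\tau)^c+\varepsilon^{1/40}$. Variation of constants in (17) and (12), together with (15), gives

$$1-\theta=O(\omega),\qquad z_j,\ r_j=O(\omega)\quad(j\in\mathcal B),\qquad 1-r_j=O(\omega)\quad(j\in\mathcal V).$$

Thus $\tau'=2m-1+O(\omega)$. We have $\omega=\overline O(\delta)$ and, by bounded convergence, $\int_{s_2}^s\omega=\overline O(\delta^2)$. Therefore $\tau=\delta/\gamma+\overline O(\delta^2)$.

It follows that $\nu$ and $k_j=r_j\theta\nu$, for $j\in\mathcal V$, equal $\gamma/\delta+\overline O(1)$. Also $\sigma_1=-(1-\theta)\nu/h_1$ and $\sigma_j=kf^\top z_j$, for $j\in\mathcal B$, are $\overline O(1)$. By Lemmas 1 and 2, the quantities $X,f,g,N,h_i$ differ from their values at $(s_*,X_*)$ by $\overline O(\delta)$. Now (11) gives the first formula in (19).

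For $x\in\Pi$, the decomposition $x=XNx+(g^\top x)q$ gives

$$x^\top S_ix=(Nx)^\top V_iNx+2(g^\top x)\,q^\top P_iNx+\sigma_i(g^\top x)^2 .$$

Since $g^\top x=\overline O(\delta)$, the last two terms are $\overline O(\delta)$. For $j\in\mathcal G$ we have $V_j=O(v)=O(\tau)$. For player 1, $V_1'=O(1)$, so $V_1=X_*^\top P_*+\overline O(\delta)$. Finally, $X_*N(X_*)x=x$. This proves the rest of (19).

To obtain (20), consider

$$\mathcal I=\rho\nu\prod_{j\in\mathcal V\setminus\{l\}}\frac{vr_j}{\kappa\varepsilon}\ \prod_{j\in\mathcal B}(1-r_j).$$

By (10), (12) and (13), the factor with index $j$ in either product has logarithmic derivative $k_j+O(1)$. The factor $\rho\nu$ has logarithmic derivative $k-K+O(1)$. The large terms cancel, so $(\log\mathcal I)'=O(1)$.

By (9), $\mathcal I(s_1)\to1/\mu$, and hence $\mathcal I=1/\mu+\overline O(\delta)$. Substituting $vr_j=\rho^2k_j$ and the estimates above yields

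$$\rho^{2m-1}(\gamma/\delta)^m(\kappa\varepsilon)^{1-m}=1/\mu+\overline O(\delta).$$

Raising this to the power $-\gamma$ proves (20). ∎

**Lemma 5.** *Two solutions of the limit problem coincide on their common interval.*

*Proof.* Their difference $D=(D_1,\dots,D_M)$ is bounded near $\delta=0$. Since (3) is quadratic with $C^1$ coefficients,

$$D'=\delta^{-1}\mathcal LD+O(\|D\|).$$

Here $(\mathcal LD)_i=y_iw^\top+wy_i^\top$, where, with the matrices $H_j$ evaluated at $t_*$,

$$y_i=\beta_iD_iH_iw-\sum_{j=1}^M\big(\beta_jD_i+\beta_iD_j\big)H_jw .$$

Thus $\mathcal L$ maps into the space $\mathcal F$ of tuples $(a_iw^\top+wa_i^\top)_i$ with $a_i\in\mathbb R^n$. This is exactly the space of tuples whose quadratic forms vanish on $\Pi$. Let $\mathcal F_0\subset\mathcal F$ consist of the tuples of multiples of $ww^\top$, and define the $M\times M$ matrix $T$ by

$$(Ta)_i=(\beta_ih_i^*-m\gamma)a_i-\beta_i\sum_{j=1}^Mh_j^*a_j .$$

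Substitution shows that $\mathcal L$ acts as $2T$ on $\mathcal F_0$, and as $T\otimes I_{n-1}$ on $\mathcal F/\mathcal F_0$.

The matrix $T$ is block triangular. Its block outside $\mathcal V$ is $-m\gamma I$. Its block on $\mathcal V$ has the eigenvalue $-1$ once and the eigenvalue $-(m-1)\gamma$ with multiplicity $m-1$. All eigenvalues of $\mathcal L$ on $\mathcal F$ are therefore negative. The whole space is $\ker\mathcal L\oplus\mathcal F$, and $\exp(a\mathcal L)$ is bounded for $a\ge0$ and tends to zero on $\mathcal F$ as $a\to\infty$.

For $0<\delta_0<\delta$, variation of constants gives

$$\|D(\delta)\|\le\big\|(\delta/\delta_0)^{\mathcal L}D(\delta_0)\big\|+C\int_{\delta_0}^\delta\|D\| .$$

By (18), $D(\delta_0)$ is bounded and its distance to $\mathcal F$ tends to zero as $\delta_0\downarrow0$. The first term therefore tends to zero. Gronwall's inequality gives $D=0$ near $s_*$, and ordinary uniqueness extends this to the common interval. ∎

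**Theorem 1.** *Under Assumptions 1 and 2, the limit problem has a unique maximal solution $S^0$, defined for $t\in(t_{**},t_*)$, where $-\infty\le t_{**}<t_*$. Fix $t_0\in(t_{**},t_*)$. For all small $\varepsilon>0$, the solution $S^\varepsilon$ of (3) exists on $[t_0,t_f]$. As $\varepsilon\to0$:*

1. *$S^\varepsilon\to(S^\circ,0,\dots,0)$ locally uniformly on $(t_*,t_f]$.*
2. *$S^\varepsilon\to S^0$ locally uniformly on $[t_0,t_*)$.*

*For $j\in\mathcal G$, $S_j^0$ vanishes identically if and only if $j$ is a bystander.*

*Proof.* Lemmas 1 and 3 give existence on $[0,s_*+\eta]$, and Lemma 1 gives part 1.

By (11) and (14), the solutions are uniformly bounded on compact subsets of $(s_*,s_*+\eta]$. By (3), they are equicontinuous there. Every sequence $\varepsilon\to0$ thus has a subsequence along which they converge locally uniformly. By Lemma 4, the limit solves the limit problem. By Lemma 5, it does not depend on the subsequence.

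Let $S^0$ be the maximal continuation of this limit. Continuous dependence on initial values and parameters, starting from $s_*+\eta$, extends both existence and convergence to $t_0$.

Now delete the bystanders from the game. The smaller game has the same $w$, $\Gamma$, $\mathcal V$ and $\beta_i$. Its limit, completed by zero matrices, solves the limit problem of the original game. Lemma 5 gives $S_j^0=0$ for $j\in\mathcal B$. For $j\in\mathcal V$, (18) shows that $S_j^0\ne0$. ∎

**Remark 1.** The limit strategies depend on the group's state weights only through the set $\mathcal V$. The opponent's equilibrium cost tends to the finite number $\frac12x_0^\top S_1^0(t_0)x_0$, although its solo cost on the same interval is unbounded below.

### D. Rebound of the System Trajectory

After time $t_*$, the opponent in the solo problem is indifferent to adding any multiple of $\xi$ to its trajectory. The limit gains therefore do not determine how the state leaves $\Pi$. The next theorem shows which multiple the layer selects.

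**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $t_0\in(t_{**},t_*)$ and $x_0$. Let $x^\varepsilon$ be the equilibrium trajectory. Let $x^0$ and $u_i^0$ be the trajectory and controls generated by $S^0$ on $[t_0,t_*)$. Then $x^\varepsilon\to x^0$ locally uniformly there, and $x^0(t)$ tends to a point $x_*\in\Pi$ as $t\uparrow t_*$.*

1. *Suppose that $m=1$. Then the volunteer's impact velocity*
$$\chi=-\lim_{t\uparrow t_*}w^\top B_lu_l^0(t)$$
*exists. Let $\bar x$ be the solo trajectory from $x_*$ that minimizes $\langle\bar x,\bar x\rangle_l$. Then $x^\varepsilon$ converges uniformly on $[t_0,t_f]$, and*
$$x^\varepsilon\to\bar x+\mu\chi\,\xi\qquad\text{on }[t_*,t_f]. \tag{21}$$

2. *Suppose that $m\ge2$. Then*
$$\chi=\lim_{t\uparrow t_*}(t_*-t)^{-m/(2m-1)}\,w^\top x^0(t)$$
*exists and is a nonzero linear function of $x_0$. Uniformly on $[t_*,t_f]$,*
$$\varepsilon^{(m-1)/(2m-1)}\,x^\varepsilon\to L\chi\,\xi . \tag{22}$$

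*Proof.* Convergence on $[t_0,t_*)$ follows from Theorem 1. Put $s_3=s_*+\eta$, with $\eta$ so small that $s_3\le t_f-t_0$. By (8), for $s\in(s_*,s_3]$,

$$x_f^\varepsilon=Nx^\varepsilon(s)+f\,\frac{g^\top x^\varepsilon(s)}{\rho}. \tag{23}$$

*Case $m=1$.* Here $\gamma=1$ and $L=\mu$. By (20) and (23) at $s_3$, the final states $x_f^\varepsilon$ are bounded. Since $X'=O(1)$ on $[0,s_3]$, the trajectories are uniformly Lipschitz. Take a subsequence with $x_f^\varepsilon\to y$. Along it, $x^\varepsilon$ converges uniformly to a continuous function $x$, equal to $x^0$ before $t_*$ and to $X^\circ y$ afterwards. In particular, $x_*=X_*y\in\Pi$.

By (12), $z_l'=O(1)$, so $z_l=W_l(s_*)\varphi/\kappa+\overline O(\delta)$. Lemma 4 gives $\rho k=1/\mu+\overline O(\delta)$, and $v=\overline O(\delta)$. Insert these estimates and (11) into $-B_lu_l=H_lP_lx_f^\varepsilon$, and let $\varepsilon\to0$ along the subsequence. The result is

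$$-w^\top B_lu_l^0=\frac{h_l^*\,\varphi^\top W_l(s_*)y}{\mu\kappa}+O(\delta)=\frac{\langle\xi,x\rangle_l}{\mu\langle\xi,\xi\rangle_l}+O(\delta).$$

Thus $\chi$ exists, and $\langle\xi,x\rangle_l=\mu\chi\langle\xi,\xi\rangle_l$. On $[t_*,t_f]$, the difference $x-\bar x$ is a multiple of $\xi$, and minimality gives $\langle\xi,\bar x\rangle_l=0$. Hence $x=\bar x+\mu\chi\xi$. This limit does not depend on the subsequence, which proves (21).

*Case $m\ge2$.* Now $m\gamma<1$. By (18), the limit trajectory satisfies

$$(x^0)'=\delta^{-1}\Omega x^0+O(\|x^0\|),\qquad \Omega=\sum_{j\in\mathcal V}\beta_jH_j(t_*)ww^\top .$$

Since $w^\top\Omega=m\gamma w^\top$, the matrix $\Omega/(m\gamma)$ is a projection. Hence $a^\Omega$ is bounded for $0<a\le1$. Variation of constants from $s_3$ and Gronwall's inequality show that $x^0$ is bounded near $t_*$. Consequently,

$$\big(\delta^{-m\gamma}w^\top x^0\big)'=O(\delta^{-m\gamma}).$$

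The right side is integrable, so $\chi$ exists and is linear in $x_0$. It also follows that $(x^0)'=O(\delta^{m\gamma-1})$. Thus $x^0$ has a limit, which lies in $\Pi$.

Combining (20) and (23) gives, for each fixed $\delta$,

$$\varepsilon^{(m-1)\gamma}x_f^\varepsilon=L\,\delta^{-m\gamma}\big(w^\top x^0\big)\varphi+\overline O(\delta^{1-m\gamma}).$$

The left side does not depend on $\delta$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that it converges to $L\chi\varphi$. By Lemmas 1–3, $X\to X^\circ$ uniformly on $[0,s_*]$. This proves (22).

Finally, choose $x_0$ so that $x^0(s_3)=q$. By (8), $p^\top x_f^\varepsilon=(1+o(1))/\rho(s_3)$. By (20), $\varepsilon^{(m-1)\gamma}/\rho(s_3)$ stays away from zero. Hence $\chi\ne0$ for this initial state. ∎

**Remark 2.** The mode $\xi$ leaves $\Pi$ with unit velocity in the coordinate $w^\top x$. Formula (21) therefore converts the volunteer's impact velocity into an outgoing velocity $\mu$ times as large, measured relative to $\bar x$. In this sense $\mu$ is a coefficient of restitution. In every two-player game satisfying the assumptions, $\mu=1$.

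In one dimension, the restriction on the horizon disappears, and reaching $\Pi$ means reaching the origin.

**Corollary 1.** *Let $n=1$, let the coefficients be constant, and let Assumptions 1 and 2 hold. Then $t_{**}=-\infty$. For every fixed $t_0<t_*$ and $x_0\ne0$, as $\varepsilon\to0$,*

$$\min_{t_0\le t\le t_f}|x^\varepsilon(t)|\asymp\varepsilon^{m/(2m-1)},\qquad |x^\varepsilon(t_f)|\asymp\varepsilon^{-(m-1)/(2m-1)} .$$

*Proof.* See the Appendix. ∎

## III. Independent Play Versus Team Play

In the Team-Nash option of [1], the group jointly minimizes $J_T=\sum_{j\in\mathcal G}\alpha_jJ_j$, with fixed positive weights that sum to one. This is a two-player game of the form (1)–(2), with

$$S_{Tf}=\sum_j\alpha_jS_{jf},\qquad Q_T=\sum_j\alpha_jQ_j,\qquad H_T=\sum_jH_j/\alpha_j .$$

The example in [1] shows that independent play can regulate the state better than team play. Near a conjugate point, the reverse can hold by an unbounded factor.

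**Corollary 2.** *Let Assumptions 1 and 2 hold. For every choice of team weights, Theorem 1 and part 1 of Theorem 2 apply to the Team-Nash game, with coefficient of restitution one.*

*Suppose also that the original game has $m\ge2$ volunteers, and that $t_0<t_*$ exceeds the times $t_{**}$ of both games. For every $x_0$ outside a hyperplane, the Nash final state has norm of order $\varepsilon^{-(m-1)/(2m-1)}$, whereas the Team-Nash final state remains bounded.*

*Proof.* The solo problem is the same in both games. The team's index is

$$\Big(\sum_jh_j^*/\alpha_j\Big)\Big(\sum_j\alpha_j\langle\xi,\xi\rangle_j\Big)\ge\kappa>0 .$$

The team is therefore the only volunteer, and there are no bystanders. Apply (21) to the team game and (22) to the original game, using $\xi(t_f)=\varphi\ne0$. ∎

Ties arise naturally from symmetry, for example when the members are identical. The divergence of $\mu$ as a bystander's index approaches $\kappa$ is consistent with the change of scale in (22).

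## IV. Illustrative Examples

### A. Pursuit on a Line

Let $\dot x=u_1-\sum_{j\in\mathcal G}u_j$, with $R_i=1$, $Q_i=0$, $S_{1f}=-1/s_*$ and $S_{jf}=a_j>0$. Then $w=1$, $\xi=t-t_*$ and $\kappa_j=a_js_*^2$. The limit solution is $S_1^0=0$ and $S_j^0=\gamma/(t_*-t)$ for $j\in\mathcal V$.

With one pursuer, Theorem 2 gives

$$x^\varepsilon(t)\to x_0\,\frac{|t-t_*|}{t_*-t_0}.$$

The evader stands still while the pursuer approaches at constant speed. They meet at $t_*$. The pursuer then stops, and the evader leaves at the same speed, as in an elastic collision of equal masses. Indeed, (3) shows that the total momentum $u_1+u_2=(S_2-S_1)x$ is constant for every $\varepsilon$. By Corollary 1, the miss distance has order $\varepsilon$, so it vanishes together with the pursuer's stake.

Now add a second group member whose weight is half that of the first. Its limit gain is zero, but $\mu=2$, so its presence doubles the limiting final distance. If the two weights are equal, the final distance grows like $\varepsilon^{-1/3}$.

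These conclusions can be checked against an exact solution. Let $\psi'=Y(\psi)$ with $\psi(0)=0$, where

$$Y(\psi)=(1+\psi/s_*)^2\prod_{j\in\mathcal G}(1-\varepsilon a_j\psi)^2 .$$

Substitution in (3) gives

$$S_1=-\frac{Y}{s_*+\psi},\qquad S_j=\frac{\varepsilon a_jY}{1-\varepsilon a_j\psi},\qquad X=Y^{-1/2}.$$

### B. Three Pursuers and One Evader

Each planar coordinate of the example in [1] is a game with $n=3$ and $A=0$. The input matrix $B_1=\mathbf 1$ is the vector of ones, and $-B_2,-B_3,-B_4$ are the standard basis vectors. The state weights are multiples of the identity, with

$$(S_{if})_i=(-18,\ 1,\ 1,\ 16.25)\,I,\qquad (Q_i)_i=(-6,\ 0.5,\ 0.5,\ 5.25)\,I .$$

With all $R_i=1$, that example corresponds to $\varepsilon=1/150$. We describe the limit of this family as $\varepsilon\to0$.

The matrix $X^\circ$ is the identity on $\mathbf 1^\perp$. On $\mathbf 1$ it acts as $\cos(\omega_0s)-(54/\omega_0)\sin(\omega_0s)$, with $\omega_0=\sqrt{18}$. Thus Assumption 1 holds, and

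$$s_*=\frac{\arctan(\omega_0/54)}{\omega_0}\approx0.0185,\qquad w=\frac{\mathbf 1}{3},\qquad \xi=\frac{\sin\omega_0(t-t_*)}{\omega_0}\,\mathbf 1 .$$

The condition $x\in\Pi$ says that the pursuers' centroid coincides with the evader. Formula (6) gives $\kappa_2=\kappa_3\approx0.0616\,\kappa_4$. For $t_0\in(t_{**},t_*)$, player 4 is therefore the only active pursuer in the limit. It brings the centroid onto the evader at $t_*$, and the rebound has $\mu\approx1.14$. If the three pursuers had equal weights, the final distance would instead grow like $\varepsilon^{-2/5}$ for almost every initial state. We have not determined $t_{**}$ for these two games.

With equal team weights, the Team-Nash game splits into a scalar game for the centroid and a regulator problem on $\mathbf 1^\perp$, where the evader has no input. By Corollaries 1 and 2, the centroid rebounds elastically for every $t_0<t_*$.

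## V. Conclusion

In an AAO LQD game, a nearly indifferent group is negligible on horizons that exclude the opponent's first conjugate point. If that point is simple and regular and some member has a positive index, the Nash solution passes through it, and the group retains a nonvanishing influence. We identified the active members, the limit strategies and the rebound of the state, up to the next escape time of the limit equations. A team produces an elastic rebound. Bystanders with positive index amplify it, and tied volunteers make it diverge at an explicit rate. Multiple conjugate points that do not decouple into simple ones, and the behavior at a finite second escape time, remain open.

## Appendix: Proof of Corollary 1

For the limit solution, put $b=-H_1S_1^0\ge0$ and $k_j=H_jS_j^0$. In these variables, the limit problem is invariant under permutations of the volunteers. By Lemma 5, all $k_j$ with $j\in\mathcal V$ equal one function $k$. The bystanders' gains vanish by Theorem 1. With $q_0=-H_1Q_1\ge0$,

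$$b'=b(2A+b-2mk)+q_0,\qquad k'=k\big(2A+2b-(2m-1)k\big).$$

The function $k$ is positive near $s_*$, and the second equation keeps it positive. Hence

$$(1/k)'\le 2|A|/k+2m-1,\qquad (b/k)'=-\frac bk(b+k)+\frac{q_0}{k}\le-b+\frac{q_0}{k}.$$

Consider any bounded interval of existence that starts at $s_3=s_*+\eta$. The first inequality bounds $1/k$ there. The second then bounds both $b/k$ and $\int b$. Since $(\log k)'\le2|A|+2b$, the function $k$ is bounded, and so is $b$. Thus the limit solution never escapes, and $t_{**}=-\infty$.

Now return to $\varepsilon>0$, with $s_3\le t_f-t_0$. For $n=1$, (8) gives $\rho=wX\varphi$. By Theorem 1, $|x^\varepsilon|\asymp1$ on $[s_3,t_f-t_0]$. Formula (20) at $s_3$ therefore gives $|x_f^\varepsilon|\asymp\varepsilon^{-(m-1)\gamma}$.

On $[s_1,s_3]$, Lemma 3 gives

$$\rho^2=v/k\ge v\tau\ge c\varepsilon^2,\qquad \rho(s_2)\le2\tau(s_2)\le C\varepsilon .$$

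On $[0,s_1]$, Lemma 1 gives $|X|\ge cd$. Hence $\min_{[0,s_3]}|X|\asymp\varepsilon$, and

$$\min_{t_0\le t\le t_f}|x^\varepsilon(t)|\asymp\varepsilon^{1-(m-1)\gamma}=\varepsilon^{m/(2m-1)} .\qquad ∎$$
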